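# Mergeable Graph Based Affine Localizability for Multi-agent Systems with Directed Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhou and Huang proved that a formation with affinely spanning leaders is affinely localizable if its graph is layerable (acyclic) and every follower forms an equilibrium unit with its in-neighbors. This paper replaces layerability by a weaker property, mergeability, which admits directed cycles and arbitrary in-degrees and is testable in polynomial time in fixed dimension. The resulting condition is exact. A directed graph whose followers are reachable from the leaders is mergeable if and only if it is localizable at every non-degenerate configuration, for every choice of non-zero equilibrium weights with non-zero sums. Non-degeneracy permits all collinearities and coplanarities that the graph imposes, so units of all dimensions are covered. If only the equilibrium unit hypothesis is kept, deciding whether a graph guarantees localizability is complete for the universal theory of the reals in every fixed dimension $d\ge2$.

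## I. Introduction

Affine formation maneuver allows a few leaders to translate, rotate, scale and shear an entire multi-agent system. It requires affine localizability: the equilibrium equations of the followers must determine their positions from those of the leaders. In a large swarm, each follower should be able to choose its weights alone. Two questions then arise:

1. On which graphs do locally chosen weights always give affine localizability?
2. How much must be known about the nominal configuration for these graphs to be recognizable?

Affine formations were introduced in [1], and their leader–follower theory was developed in [2], [3]. For generic configurations with spanning leaders, suitable weights exist exactly on $(d+1)$-rooted graphs [3]; see [4] for a related rigidity theorem. Constructions for undirected frameworks are given in [5], [6]. For directed graphs, Zhu, Zhou and Huang [7, Theorem 1] removed the generic assumption by means of equilibrium units, which may be collinear or coplanar. Their condition is only sufficient. It excludes every directed cycle and every in-degree above $d+1$.

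Several ideas from other fields are relevant. Gluing patches along affinely spanning overlaps is a known sufficient condition in manifold alignment [8], also for patches of different dimensions [9]. Solving sparse equations one unknown at a time is the zero forcing rule [10]. In the converse direction, Castravet and Tevelev [11] realized irreducible hypertrees over an algebraically closed field, which corresponds to singular configurations for $d=1$.

Building on these ideas, this paper makes three contributions. 1) The sufficient condition of [7] is extended to mergeable graphs (Theorem 1). 2) For non-degenerate configurations, mergeability is shown to be necessary and sufficient for all non-zero equilibrium weights with non-zero sums to succeed. This holds in every dimension and for arbitrary in-degrees (Theorem 2, the main result). 3) Under the unit hypothesis alone, recognizing the graphs that guarantee localizability is shown to be $\forall\mathbb R$-complete for $d\ge2$ (Theorem 3).

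## II. From Layerable Graph to Mergeable Graph

Let $d\ge1$ and $D=d+1$. Let $\mathcal G$ be a directed graph without loops on a set $V=L\cup F$ of $N$ nodes, with $N_l\ge D$ leaders $L$ and $N_f\ge1$ followers $F$. For $i\in F$, let $\mathcal N_i^{\rm in}$ be its in-neighbor set, and put $U_i=\{i\}\cup\mathcal N_i^{\rm in}$.

**Assumption 1.** Leaders have no in-neighbors, and every follower is reachable from a leader.

This assumption is in force throughout. A *nominal framework* on $\mathcal G$ consists of positions $\chi_v\in\mathbb R^d$ and non-zero edge weights satisfying

$$\sum_{j\in\mathcal N_i^{\rm in}}w_{i,j}(\chi_i-\chi_j)=0,\qquad i\in F. \tag{1}$$

Its Laplacian $\Omega$ has entries $\Omega_{ij}=-w_{i,j}$ on edges, $\Omega_{ii}=\sum_jw_{i,j}$, and zeros elsewhere. The follower block is $\Omega_{ff}$. Geometric statements about nodes refer to their positions.

### A. Affine Localizability under Layerable Condition

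**Definition 1.** *(Proper framework)* A nominal framework is *proper* if its leaders affinely span $\mathbb R^d$ and $\sum_jw_{i,j}\ne0$ for all $i\in F$. Row $i$ of $\Omega$ then has support exactly $U_i$.

**Definition 2.** *(Affine localizability)* [2], [7] A proper framework is *affinely localizable* if $\Omega_{ff}$ is invertible.

The definition in [7] also asks that the leaders determine each affine image of $\chi$. This is automatic when they span.

The set $U_i$ is an *equilibrium unit* if $3\le|U_i|\le d+2$, it is affinely dependent, and all its proper subsets are affinely independent. We call $\chi$ a *unit configuration* if the leaders span and every $U_i$ is a unit.

**Lemma 1.** [7, Lemma 2 and its proof] A unit configuration carries proper weights, unique up to a non-zero factor for each follower.

Localizability of a unit configuration therefore does not depend on the weights.

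**Lemma 2.** [7, Theorem 1] If $\mathcal G$ is layerable, that is, has no directed cycle, then all its unit configurations are affinely localizable.

### B. Affine Localizability under Mergeable Condition

Let $\mathcal I$ be a family of node sets, each of size at most $D$. It lists the sets known to be affinely independent.

**Definition 3.** *(Mergeable directed graph)* The $\mathcal I$-*clusters* $(B,r)$, where $B\subseteq V$ and $r$ is called the *order*, are generated by three rules.

1. *Seeding.* $(L,D)$ is a cluster, and so is $(X,|X|)$ for every $X\subseteq V$ with $|X|\le D$.
2. *Forcing.* If $(B,r)$ is a cluster and $|U_i\setminus B|\le1$, then $(B\cup U_i,r)$ is a cluster.
3. *Merging.* If $(B,r)$ and $(B',r')$ are clusters and $B\cap B'$ contains a member of $\mathcal I$ of size $r'$, then $(B\cup B',r)$ is a cluster.

The graph is $\mathcal I$-*mergeable* if $(V,D)$ is a cluster.

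**Lemma 3.** A layerable graph is $\mathcal I$-mergeable for every $\mathcal I$, including $\mathcal I=\emptyset$. For fixed $d$, $\mathcal I$-mergeability is decidable in polynomial time.

**Theorem 1.** *(Affine localizability under mergeable condition)* If $\mathcal G$ is $\mathcal I$-mergeable, then every proper framework on $\mathcal G$ in which the members of $\mathcal I$ are affinely independent is affinely localizable.

*Proof.* Both statements are proved in Appendix A.

*Remark 1.* Let $\mathcal I_0$ consist of the proper subsets of the $U_i$, together with the subsets of $L$ if $N_l=D$. These sets are independent in every unit configuration. Hence Lemma 2 holds with "layerable" replaced by "$\mathcal I_0$-mergeable" and no additional hypothesis. Section IV shows that this class is strictly larger.

For the converse, we first determine which sets can be independent. A set $X\subseteq V$ is *linked* if there are $|X|$ node-disjoint directed paths from $L$ to $X$, where one-node paths are allowed. Let $\mathcal I_*$ be the family of linked sets of size at most $D$. For fixed $d$, it is computable in polynomial time by maximum flows. A linked set of size $D$ is a *basis*.

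**Definition 4.** *(Non-degenerate framework)* A configuration or framework is *non-degenerate* if all members of $\mathcal I_*$ are affinely independent. A graph is *mergeable* if it is $\mathcal I_*$-mergeable.

**Lemma 4.** *(Linked sets)*

1. In an affinely localizable proper framework, every affinely independent set is linked.
2. Every graph carries a non-degenerate, affinely localizable proper framework.

*Proof.* See Appendix B.

Thus a non-degenerate framework may have every affine dependence that localizability makes unavoidable. General position implies non-degeneracy, but non-degeneracy also allows lower-dimensional units.

We next describe the obstruction to mergeability. Choose a set $L_0$ of $D$ leaders, and form $\hat{\mathcal G}$ by turning every other leader into a follower with in-neighbor set $L_0$. If $N_l=D$, then $\hat{\mathcal G}=\mathcal G$. In $\hat{\mathcal G}$, let $F[A]$ denote the set of followers $i$ with $U_i\subseteq A$. Call $A\subseteq V$ *tight* if it contains a basis and $|F[A]|=|A|-D$.

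**Definition 5.** *(Core)* A tight set $A$ with $F[A]\neq\emptyset$ is a *core* if:

1. no node belongs to $U_i$ for exactly one $i\in F[A]$;
2. for every basis $X\subseteq A$, the tight sets $A'$ with $X\subseteq A'\subsetneq A$ do not cover $A$.

**Theorem 2.** *(Necessary and sufficient condition)* For every $d\ge1$ and every directed graph satisfying Assumption 1, the following are equivalent:

1. $\mathcal G$ is mergeable.
2. Every non-degenerate proper framework on $\mathcal G$ is affinely localizable.
3. $\hat{\mathcal G}$ has no core.

*Proof.* See Appendix C.

**Corollary 1.** *(Units of arbitrary dimensions)* Suppose that $\mathcal G$ has at least one affinely localizable unit configuration. Then all its non-degenerate unit configurations are affinely localizable if and only if $\mathcal G$ is mergeable.

*Proof.* By Lemma 4, all proper subsets of the $U_i$ are linked. Hence every non-degenerate proper framework has a unit configuration. Apply Lemma 1 and Theorem 2. ∎

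*Remark 2.* Theorem 2 compares with earlier conditions as follows.

1. Relative to [7], both acyclicity and the unit requirement are removed, and necessity is obtained.
2. Relative to [3], the conclusion holds at every non-degenerate configuration and for every proper choice of weights. The followers need not coordinate their choices.
3. Relative to [8]–[10], the new point is that forcing and merging are complete. Whenever they fail for $\mathcal I_*$, a real, non-degenerate, singular framework exists.

## III. Limits of the Equilibrium Unit Condition

This section drops non-degeneracy and keeps exactly the geometric hypothesis of Lemma 2.

### A. Units of Mixed Dimensions

A problem is $\forall\mathbb R$-complete if its complement is complete for the existential theory of the reals. Such a problem is coNP-hard.

**Theorem 3.** *(Complexity under equilibrium unit condition)* Fix $d\ge2$. Deciding whether all unit configurations of a given graph are affinely localizable is $\forall\mathbb R$-complete. This remains true for graphs with $d+1$ leaders, follower in-degrees $2$ and $3$, strong components of at most two nodes, and at least one affinely localizable unit configuration.

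*Proof.* See Appendix D.

*Remark 3.* Unless $\mathrm P=\mathrm{NP}$, no efficiently testable graph property turns Lemma 2 into an equivalence when $d\geq 2$. Some further assumption, such as non-degeneracy, is therefore needed for an efficient exact criterion.

### B. Units of Full Dimension

The difficulty disappears when lower-dimensional units are absent. This includes the case $d=1$.

**Corollary 2.** If every follower has exactly $d+1$ in-neighbors, then all unit configurations are affinely localizable if and only if $\mathcal G$ is $\mathcal I_0$-mergeable.

*Proof.* See Appendix E.

## IV. Illustrative Examples

*A cycle of collinear units.* Let $d=2$, $L=\{1,2,3\}$, and

$$U_4=\{4,5,1\},\qquad U_5=\{5,6,2\},\qquad U_6=\{6,4,3\}.$$

The followers form a directed cycle, so Lemma 2 does not apply. The seed $\{4,5,6\}$ forces all three leaders. Hence every unit configuration is localizable. One such configuration is $(0,0)$, $(7,0)$, $(0,7)$, $(2,1)$, $(4,2)$, $(1,4)$, where weights equal to $1$ give $\det\Omega_{ff}=7$.

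By the merging rule, this group of followers can be attached to any triple in $\mathcal I$ of an $\mathcal I$-mergeable graph, and the result is again $\mathcal I$-mergeable.

*A two-way chain.* Let $s,t\ge1$ with $s+t=D$. Arrange the nodes in a row, with the first $s$ and last $t$ as leaders. Each follower senses its $s$ predecessors and $t$ successors. The followers form a single strong component of arbitrary size. The first $D$ nodes force all the others, so every proper framework is localizable.

*A non-mergeable graph.* Let $d=2$, $L=\{1,2,3\}$, and

$$U_4=\{4,1,2,3\},\qquad U_5=\{5,6,1,2\},\qquad U_6=\{6,5,3,4\}.$$

This graph is $3$-rooted. Place nodes $1,\dots,6$ at $(x,x^2)$ for $x=-1,1,-3,3,-2,2$. No three points are collinear, but

$$\chi_6-\chi_5=2(\chi_2-\chi_1)=\tfrac23(\chi_4-\chi_3).$$

Hence $\Omega_{ff}(0,1,1)^{\rm T}=0$. Rootedness and general position together do not guarantee localizability.

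## V. Conclusion

Under Assumption 1, mergeable graphs are exactly those on which all non-degenerate proper frameworks are affinely localizable. Under the unit hypothesis alone, $\mathcal I_0$-mergeability strictly extends layerability, while exact recognition is $\forall\mathbb R$-complete for $d\ge2$. These results concern localizability only. The choice of stabilizing gains on graphs with cycles is not addressed.

## Appendix

We repeatedly use the fact that finitely many non-zero polynomials on a real vector space are simultaneously non-zero at some point.

### A. Proofs of Lemma 3 and Theorem 1

In a layerable graph, start from $(L,D)$ and force the followers in topological order. This gives $(V,D)$.

To test mergeability, store one cluster for each of the $O(N^D)$ seeds. Enlarge stored clusters by forcing, or by merging with other stored clusters, until nothing changes. Each is enlarged at most $N$ times. The rules are monotone in $B$ and $B'$, so by induction every cluster is contained in a final stored cluster of the same order. This proves Lemma 3.

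For Theorem 1, let $K_0\subseteq\mathbb R^V$ be the space of vectors $(a^{\rm T}\chi_v+b)_{v\in V}$. It has dimension $D$. Put

$$K=\{h\in\mathbb R^V:\ \Omega h=0,\ h|_L\in K_0|_L\}.$$

By (1), $K_0\subseteq K$. We claim that every cluster $(B,r)$ satisfies

$$\dim K|_B\le r. \tag{A1}$$

This is clear for seeds. In a forcing step, row $i$ of $\Omega$ determines the value at the new node from $h|_B$, so the dimension is unchanged.

In a merging step, take $I\in\mathcal I$ with $I\subseteq B\cap B'$ and $|I|=r'$. Since $I$ is affinely independent, $K_0|_I=\mathbb R^I$. The restriction $K|_{B'}\to\mathbb R^I$ is thus surjective, and by (A1) for $B'$ it is injective. Hence $h|_B$ determines $h|_{B'}$, and (A1) is preserved.

Applying (A1) to $(V,D)$ gives $K=K_0$. If $\Omega_{ff}g=0$, extend $g$ by zero on $L$. The result lies in $K=K_0$ and vanishes on a spanning set, so $g=0$. ∎

### B. Auxiliary Results and Proof of Lemma 4

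*Part 1 of Lemma 4.* Suppose that $X$ is not linked. By Menger's theorem, some set $S$ with $|S|<|X|$ meets every path from $L$ to $X$. Let $W$ consist of the nodes outside $S$ that cannot be reached from $L\setminus S$ in $\mathcal G-S$. Then $W\subseteq F$, $X\subseteq W\cup S$, and $U_i\subseteq W\cup S$ for $i\in W$.

The rows of $\Omega$ indexed by $W$ are linearly independent relations among the vectors $(\chi_v,1)$, $v\in W\cup S$. These vectors therefore have rank at most $|S|$, so $X$ is affinely dependent.

*Reduction to $N_l=D$.* The graphs $\mathcal G$ and $\hat{\mathcal G}$ have the same family $\mathcal I_*$. Indeed, given at most $D$ disjoint paths in $\mathcal G$, those starting outside $L_0$ can be extended backwards to distinct unused nodes of $L_0$. Conversely, a path in $\hat{\mathcal G}$ can be shortened to start at its last node in $L$.

Deleting the added edges from a proper framework on $\hat{\mathcal G}$ gives a proper framework on $\mathcal G$. The follower block for $\hat{\mathcal G}$ is block triangular, and its diagonal blocks are an invertible diagonal matrix and $\Omega_{ff}$. Thus one framework is localizable exactly when the other is.

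Finally, if $\hat{\mathcal G}$ is mergeable, so is $\mathcal G$. A forcing step using an added follower requires $B$ to contain $D$ nodes of $L$. These form a basis, so merging with $(L,D)$ gives at least the same enlargement.

We may therefore assume $N_l=D$ in the rest of Appendix B and in the last two implications of Appendix C. Every linked set extends to a basis by adding the leaders not used by its paths. In particular, by Assumption 1, every node lies in a basis.

*Matchings.* A *matching for $X$* is a bijection $\sigma:F\to V\setminus X$ with $\sigma(i)\in U_i$ for all $i$. A $D$-set is a basis exactly when it has a matching. This is the classical linking lemma [12], whose proof we recall.

Given the paths, send each follower on a path to its predecessor, and every other follower to itself. Conversely, given $\sigma$, start at each leader and apply $\sigma^{-1}$ until $X$ is reached. Since $\sigma^{-1}$ is injective and never returns a leader, this produces disjoint directed paths.

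If $A$ contains a basis $X$ with matching $\sigma$, then $\sigma(F[A])\subseteq A\setminus X$. Consequently,

$$|F[A]|\le|A|-D. \tag{B1}$$

If $A$ is also tight, then

$$\sigma(F[A])=A\setminus X,\qquad \sigma(F\setminus F[A])=V\setminus A. \tag{B2}$$

The next lemma chooses weights first and reads positions from their kernel, an approach also used in [4].

**Lemma 5.** *(Extension)* Let $A$ be tight and $T=F[A]$. Let $M\in\mathbb R^{T\times A}$ have support exactly $U_i$ in row $i$. Suppose that the restriction $\ker M\to\mathbb R^X$ is surjective for every basis $X\subseteq A$. Then there is a non-degenerate proper framework whose Laplacian rows indexed by $T$ are those of $[M\ \ 0]$, up to non-zero column scaling.

*Proof.* For each basis $X\subseteq A$, the determinant of the restrictions to $X$ is a non-zero polynomial on $(\ker M)^D$. Hence some $D$-dimensional subspace $H_A\subseteq\ker M$ restricts isomorphically onto every such $\mathbb R^X$. Put

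$$E=\{h\in\mathbb R^V:h|_A\in H_A\}.$$

By (B2), $\dim E=D+|F\setminus T|$.

Let $R$ range over the $(F\setminus T)\times V$ matrices whose row $i$ is supported in $U_i$. For each basis $Z\subseteq V$, consider

$$\Phi_Z:E\to\mathbb R^{F\setminus T}\times\mathbb R^Z,\qquad h\mapsto(Rh,\ h|_Z).$$

The two spaces have equal dimension. We show that $\det\Phi_Z$ is a non-zero polynomial in $R$.

Let $\sigma$ be a matching for $Z$, so that $\sigma(T)\subseteq A$. The set $X=A\setminus\sigma(T)$ is a basis, because $\sigma|_T$ can be combined with a matching of $F\setminus T$ onto $V\setminus A$ from (B2). Take row $i$ of $R$ to be the coordinate vector at $\sigma(i)$. Any $h\in\ker\Phi_Z$ then vanishes outside $\sigma(T)$, that is, on $X$ and on $V\setminus A$. Since $h|_A\in H_A$, it follows that $h=0$.

Now fix $R$ so that all $\Phi_Z$ are bijective and each row $i$ has support exactly $U_i$. Then $H=E\cap\ker R$ has dimension $D$ and restricts isomorphically onto $\mathbb R^Z$ for every basis $Z$. Every node lies in a basis, so some $g\in H$ has no zero entry. Choose $h_1,\dots,h_d$ that span $H$ together with $g$, and set

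$$\chi_v=\frac{(h_1(v),\dots,h_d(v))}{g(v)}.$$

Every basis is affinely independent in $\chi$. Define the follower rows of $\Omega$ by stacking $[M\ \ 0]$ and $R$ and multiplying on the right by $\operatorname{diag}(g)$. These rows have supports $U_i$. They annihilate the all-ones vector and each coordinate of $\chi$. Hence $w_{i,j}=-\Omega_{ij}$ are proper equilibrium weights. ∎

*Part 2 of Lemma 4.* Apply this construction with $A=L$ and $T=\emptyset$. Then $E=\mathbb R^V$, and bijectivity of $\Phi_L$ says that $\Omega_{ff}$ is invertible. ∎

### C. Proof of Theorem 2

*1) implies 2).* This is Theorem 1 with $\mathcal I=\mathcal I_*$.

*3) implies 1).* Suppose that the graph is not mergeable. Since $V$ is tight, there is an inclusion-minimal tight set $A$ contained in no cluster of order $D$. We show that $A$ is a core. First, $F[A]\ne\emptyset$, because otherwise $A$ is a seed of order $D$.

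Suppose that $v\in U_i$ for exactly one $i\in F[A]$. Take a basis $X\subseteq A$ with matching $\sigma$. If $v\in X$, changing the value of $\sigma$ at $i$ to $v$ shows that $(X\setminus\{v\})\cup\{\sigma(i)\}$ is a basis. So in either case $A\setminus\{v\}$ contains a basis. It is tight, because $F[A\setminus\{v\}]=F[A]\setminus\{i\}$. By minimality, it lies in a cluster of order $D$. Forcing with $U_i$ then covers $A$, a contradiction.

Suppose next that $A$ is covered by tight proper subsets that all contain one basis $X$. By minimality, each lies in a cluster of order $D$. These clusters merge along $X$ into a cluster containing $A$, again a contradiction. Thus $A$ is a core.

*2) implies 3).* Let $A$ be a core and $T=F[A]$. We construct a singular framework.

Let $\mathcal M$ be the linear space of $T\times A$ matrices whose row $i$ is supported in $U_i$ and whose rows sum to zero. Such matrices are familiar as representations of hypergraphic matroids; see [13] for these matroids. Every member of $\mathcal M$ has rank at most $|T|-1$.

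If $i\in T$ and $v\in U_i$, then $v$ also lies in $U_j$ for another $j\in T$, by condition 1) of Definition 5. Hence the entry $(i,v)$ is not identically zero on $\mathcal M$.

Fix a basis $X\subseteq A$ with matching $\sigma$. Define an auxiliary digraph on $T$, with an arc $j\to i$ when $j\ne i$ and $\sigma(j)\in U_i$. Let $T_i$ consist of the nodes that can reach $i$, including $i$, and put

$$A_i=X\cup\sigma(T_i).$$

Let $j\in T_i$. By (B2), each node of $U_j\setminus X$ equals $\sigma(k)$ for some $k\in T$. Then $k=j$ or $k\to j$, so $k\in T_i$. Thus $T_i\subseteq F[A_i]$, and $A_i$ is tight by (B1).

The sets $A_i$ cover $A$. By condition 2) of Definition 5, $A_t=A$ for some $t$. The auxiliary digraph therefore has a spanning tree directed towards $t$.

For each tree arc $j\to i$, set column $\sigma(j)$ equal to $e_j-e_i\in\mathbb R^T$, and set all other columns to zero. The resulting matrix lies in $\mathcal M$. Its non-zero columns are indexed by nodes of $A\setminus X$ and form the incidence matrix of a spanning tree. Hence some minor of order $|T|-1$ on the columns $A\setminus X$ is not identically zero on $\mathcal M$.

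Choose $M\in\mathcal M$ for which all permitted entries are non-zero, as is one such minor for every basis $X\subseteq A$. For each such $X$, the columns $A\setminus X$ span the column space of $M$. Hence $\ker M\to\mathbb R^X$ is surjective.

Lemma 5 now gives a non-degenerate proper framework in which the rows of $\Omega$ indexed by $T$ sum to zero. Its block $\Omega_{ff}$ is singular. ∎

### D. Proof of Theorem 3

For fixed $d$, the existence of a unit configuration, proper weights and a non-zero vector in $\ker\Omega_{ff}$ is an existential real sentence of polynomial size. This proves membership.

For hardness, we use the theorem of Kim, de Mesmay and Miltzow [14] that real representability of explicitly given rank-three matroids is $\exists\mathbb R$-complete. Removing loops and parallel copies preserves representability. We may thus take a simple rank-three matroid on $\{1,\dots,n\}$. A representation is then a list of distinct points in the plane whose collinear triples are exactly the dependent triples.

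*Gadgets.* Write $x\equiv y$ when two nodes have the same position. Each gadget adds new followers, and the stated properties hold in every unit configuration.

- A *line node* on $x,y$ has in-neighbors $x,y$. The three nodes are distinct and collinear.
- A *test* on $x,y,z$ is a follower with these in-neighbors. It lies in their plane and forces them to be non-collinear. Whenever they are non-collinear, it can be placed at their centroid. A *free node* is a test on the first three leaders.
- A *rail* with ends $x,y$ consists of followers $u,v$ with $U_u=\{u,v,x\}$ and $U_v=\{u,v,y\}$. Both ends lie on the line $uv$. To *keep $z$ off the rail* means to add a test on $u,v,z$.
- A *triangle* on $x,y,z$ consists of rails with ends $(x,y)$, $(y,z)$ and $(z,x)$. One follower of each rail is kept off the next rail, cyclically.

For a rail, write $\chi_x=(1-\alpha)\chi_u+\alpha\chi_v$ and $\chi_y=(1-\beta)\chi_u+\beta\chi_v$. The rows of its diagonal block in $\Omega_{ff}$ are non-zero multiples of $(1-\alpha,\alpha)$ and $(1-\beta,\beta)$. Hence this block is singular exactly when $x\equiv y$.

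The three lines of a triangle are distinct. If $x\equiv y$, two of these lines contain both $x$ and $z$, so $z\equiv x$. By symmetry, if two corners of a triangle coincide, all three do.

Conversely, a triangle can be placed when its corners are non-collinear, by using the three side lines. It can also be placed when all its corners coincide, by using any three distinct lines through that point. In both cases, the followers of each rail are put at distinct points of its line other than the corners.

*The graph.* Take $d+1$ leaders, free nodes $p_1,\dots,p_n,a,b$, and a *main rail* with ends $a,b$. Add a test on $p_i,p_j,p_k$ for each independent triple. For each dependent triple $\tau=\{i<j<k\}$, add the following:

1. a free node $z_\tau$;
2. line nodes $q_\tau$ on $p_i,p_j$, then $a_\tau$ on $a,z_\tau$, and $b_\tau$ on $b,z_\tau$;
3. triangles on $a_\tau,b_\tau,q_\tau$ and on $a_\tau,b_\tau,p_k$;
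4. tests keeping $z_\tau$ off the main rail and off one rail with ends $a_\tau,b_\tau$.

The graph has polynomial size and the required in-degrees. Its non-trivial strong components are the rails. Thus $\Omega_{ff}$ is singular exactly when the ends of some rail coincide.

*A singular configuration gives a representation.* We first show that

$$a\equiv b\iff a_\tau\equiv b_\tau. \tag{D1}$$

If $a\equiv b$, then $a_\tau,b_\tau$ lie on the line $az_\tau$ and on a rail that misses $z_\tau$. They therefore coincide. If $a_\tau\equiv b_\tau$, then $a,b$ lie on the line $a_\tau z_\tau$ and on the main rail, so they coincide for the same reason.

If the ends of any rail coincide, the triangle property and (D1) give $a\equiv b$. Then $a_\tau\equiv b_\tau$ for every $\tau$, and the two triangles give $q_\tau\equiv a_\tau\equiv p_k$. Hence every dependent triple is collinear. The tests make all other triples non-collinear. The points $p_i$ are coplanar, and they are distinct because every pair belongs to an independent triple.

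*A representation gives a singular configuration.* Place the $p_i$ according to the representation. Put $a\equiv b$ at a further point of the plane. For each $\tau$, put $q_\tau,a_\tau,b_\tau$ at $p_k$, and put $z_\tau$ at the midpoint of $a$ and $p_k$.

All rails now have coincident ends, so their directions can be chosen to satisfy the finitely many tests. Place the first three leaders so that all free nodes lie in the interior of their convex hull, and complete them to an affine basis of $\mathbb R^d$. This is a singular unit configuration.

*A localizable unit configuration always exists.* Put the free nodes and the first three leaders in general position in a plane, and complete the leaders to an affine basis. Choose each $q_\tau$ as a third point of its line.

For each $\tau$, take a line that meets both $az_\tau$ and $bz_\tau$ and avoids $a,b,z_\tau,q_\tau,p_k$. Let $a_\tau,b_\tau$ be the two intersection points. All triangles then have non-collinear corners, all tests can be placed, and no rail has coincident ends. ∎

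### E. Proof of Corollary 2

Sufficiency is Remark 1. Conversely, suppose that all unit configurations are localizable but $\mathcal G$ is not $\mathcal I_0$-mergeable.

Configurations in general position are unit configurations, so every $D$-set is linked by Lemma 4. Non-degeneracy then means general position, and Theorem 2 shows that $\mathcal G$ is $\mathcal I_*$-mergeable.

Start from the list consisting of $L$ and all $U_i$. Whenever two entries share a $D$-set in $\mathcal I_0$, replace them by their union. The final entries $B_1,\dots,B_m$ are $\mathcal I_0$-clusters of order $D$, so none equals $V$. The sum of $|B|-D$ over the list never increases, and therefore

$$\sum_j(|B_j|-D)\le N-D. \tag{E1}$$

Suppose that any two entries share fewer than $D$ nodes. We claim that every $\mathcal I_*$-cluster $(B,r)$ either has $|B|=r$, or has $r=D$ and lies in one entry. This holds for seeds. By induction, a step that enlarges $B$ adds a subset of some $B_k$ sharing at least $D$ nodes with $B$. Hence $r=D$ and $B\subseteq B_k$, which proves the claim. It contradicts $\mathcal I_*$-mergeability.

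Thus two entries share a $D$-set $X$, and $X\notin\mathcal I_0$. Place the nodes of $X$ at $d$ affinely independent points and their centroid. Add the other nodes one at a time, each outside the affine hull of every set of at most $d$ earlier nodes. Then $X$ is the only dependent set of size at most $D$, so this is a unit configuration.

Let $\Delta(B)\subseteq\mathbb R^V$ be the space of affine dependencies supported in $B$. Each $B_j$ spans $\mathbb R^d$, so $\dim\Delta(B_j)=|B_j|-D$. Two of these spaces contain $\Delta(X)\ne\{0\}$. By (E1),

$$\dim\sum_j\Delta(B_j)<N-D.$$

This sum contains $\Delta(L)$ and all follower rows of $\Omega$. Since $\Omega_{ff}$ is invertible, they span a space of dimension $(N_l-D)+N_f=N-D$, a contradiction. ∎
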